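# Counting the Fluctuations of the Stochastic Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Euclidean space, the iterates of the proximal gradient method travel a finite distance, whereas those of its stochastic version typically converge along a path of infinite length. We determine how many times they move by $\varepsilon$. Under local moment bounds and with steps of order $n^{-a}$, $1/2<a\le 1$, this number is almost surely of exact order $\varepsilon^{-1/a}$ whenever the sampled functions have no common minimizer. No uniqueness or error bound is assumed. For the stochastic gradient method we prove a strong law, whose limit depends on the problem only through the law of the gradient at a solution. If only the variance at one solution is controlled, the mean number of moves admits a bound of order $\varepsilon^{-2}$, uniform over all problems, when $a<1$, and no uniform bound when $a=1$. Classification and feasibility problems illustrate the results.

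## 1. Introduction

We work in a Euclidean space $H$ of dimension $d$, and all random variables are defined on one complete probability space $(\Omega,\mathcal F,\mathsf P)$. The following model and method are those of [13].

**Problem 1.1.** Let $\beta>0$ and let $k$ be a random variable with values in a measurable space $K$. To each $i\in K$ attach $f_i\in\Gamma_0(H)$ and a convex function $g_i\colon H\to\mathbb R$ with a $\beta$-Lipschitzian gradient, so that $(i,x)\mapsto f_i(x)$ and $(i,x)\mapsto g_i(x)$ are normal integrands. Suppose that $f=\mathsf Ef_k$ belongs to $\Gamma_0(H)$, that $g=\mathsf Eg_k$ is real-valued, and that $Z=\operatorname{Argmin}(f+g)\neq\varnothing$. Find a point in $Z$.

**Algorithm 1.2.** Let $x_0\in H$, let $(k_n)_{n\in\mathbb N}$ be independent copies of $k$, and let $0<\gamma_n\le 1/(2\beta)$ satisfy $\sum\gamma_n=+\infty$ and $\sum\gamma_n^2<+\infty$. Define $\mathbf x=(x_n)_{n\in\mathbb N}$ by
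$$x_{n+1}=\operatorname{prox}_{\gamma_nf_{k_n}}\big(x_n-\gamma_n\nabla g_{k_n}(x_n)\big).\tag{1.1}$$

Madariaga [13] proves that $\mathbf x$ converges almost surely to a solution under two moment assumptions, recalled in Section 3. (His proof uses the Lipschitz continuity of each $\nabla g_i$, which we have made explicit.) This theorem does not say how much the iterates move before they settle. When $k$ is deterministic, their total length is at most a dimensional constant times the distance from $x_0$ to $Z$ [7, 8]. With noise the length is typically infinite, so the path must be measured at a finite resolution. For $\varepsilon>0$, let $N_\varepsilon(\mathbf x)$ be the supremum of the integers $r\ge0$ for which there are indices
$$m_1<n_1\le m_2<n_2\le\cdots\le m_r<n_r\quad\text{with}\quad\|x_{n_l}-x_{m_l}\|\ge\varepsilon\ \text{ for all } l.\tag{1.2}$$
A sequence converges if and only if all these numbers are finite. We ask how they grow as $\varepsilon\downarrow0$, and on which features of the problem they depend. For the steps
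$$\gamma_n=\gamma_0(n+1)^{-a},\qquad 1/2<a\le1,\tag{1.3}$$
the answers are as follows.

- Under both assumptions of [13], $N_\varepsilon(\mathbf x)$ is almost surely of exact order $\varepsilon^{-1/a}$, unless the sampled functions have a common minimizer. If $f_i=0$ for all $i$, then $\varepsilon^{1/a}N_\varepsilon(\mathbf x)$ converges to an explicit deterministic constant (Theorem 3.6).
- Under the first assumption alone, $\mathsf EN_\varepsilon(\mathbf x)$ can be bounded in terms of the initial distance to a solution and the variance there when $a<1$. This is impossible when $a=1$, already in the plane (Theorem 3.7).

For instance, consider random relaxed projections onto two equally likely convex sets whose distance $\Delta>0$ is attained, with $a=1$. Then $N_\varepsilon(\mathbf x)\sim\gamma_0\Delta/\varepsilon$ almost surely, whatever the shape of the sets and the starting point.

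Qualitative convergence results for methods of the form (1.1) are found in [5, 6, 13, 16]. Rates for the iterates [17] and functional limit theorems [9] require additional regularity of the objective. Without such regularity, the closest work is that of Neri, Pischke, and Powell [15], who construct rates of metastability, a weakened form of fluctuation bound, for general stochastic quasi-Fejér sequences. We know of no earlier determination of the order of $N_\varepsilon$ for (1.1). For martingales, the corresponding variation and jump inequalities are due to Lépingle [11] and to Pisier and Xu [18]. Our proofs combine the mean width argument for self-contracted curves [8, 14] with approximation by paths of finite length, as in the theory of truncated variation [12]. A comparison of stochastic iterates with a proximal trajectory also appears in [4].

After fixing notation in Section 2, we prove the main results in Section 3. Sections 4 and 5 apply them to the classification and feasibility models of [13].

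## 2. Notation

We follow [1] for convex analysis. In particular, $\Gamma_0(H)$ is the class of proper lower semicontinuous convex functions, $d_C$ is the distance to a set $C$, and ${}^0\partial h(x)$ is the subgradient of least norm. We set $\varphi_i=f_i+g_i$ and $\varphi=f+g$. The letter $c$ denotes positive constants that depend only on $d$ and may change from line to line.

Let $\mathcal X_n=\sigma(k_0,\dots,k_{n-1})$ and $\mathsf E_n=\mathsf E(\,\cdot\mid\mathcal X_n)$. By independence, $\mathsf E_n$ of a nonnegative function of $k_n$ and of $\mathcal X_n$-measurable variables is computed by freezing the latter.

Let $\mathbf u=(u_n)$ be a finite or infinite sequence in $H$. Its restriction to an interval $I$ is $\mathbf u_I$, and its length is $\ell(\mathbf u)=\sum\|u_{n+1}-u_n\|$. Its truncated variation and its $p$-variation are
$$\ell_\varepsilon(\mathbf u)=\sup\sum_l\big(\|u_{n_{l+1}}-u_{n_l}\|-\varepsilon\big)^+,\qquad V_p(\mathbf u)=\sup\sum_l\|u_{n_{l+1}}-u_{n_l}\|^p,$$
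where the suprema run over finite increasing families of indices. Clearly $\ell_\varepsilon(\mathbf u)=0$ if $\operatorname{diam}\mathbf u\le\varepsilon$. Moreover,
$$\varepsilon N_{2\varepsilon}(\mathbf u)\le\ell_\varepsilon(\mathbf u),\qquad\text{and}\qquad \sup_n\|u_n-v_n\|\le\varepsilon\ \Rightarrow\ \ell_{2\varepsilon}(\mathbf u)\le\ell(\mathbf v).\tag{2.1}$$
At most one pair in (1.2) straddles a given index $m$, and at most $m$ pairs start before it. Hence
$$0\le N_\varepsilon(\mathbf u)-N_\varepsilon(\mathbf u_{[0,m]})-N_\varepsilon(\mathbf u_{[m,\infty)})\le1,\qquad N_\varepsilon(\mathbf u)\le m+N_\varepsilon(\mathbf u_{[m,\infty)}).\tag{2.2}$$

We use three more elementary facts. If $h\in\Gamma_0(H)$ and $\bar y=\operatorname{prox}_{\lambda h}y$, then
$$\|\bar y-w\|^2\le\|y-w\|^2+2\lambda\big(h(w)-h(\bar y)\big)\quad\text{for all }w\in H.\tag{2.3}$$
The projection $y$ of a point $v$ onto the closed ball $B(x;\varepsilon)$ lies in the segment $[x,v]$ and, with $e=\|y-v\|$,
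$$\|x-v\|^2=\|x-y\|^2+2\varepsilon e+e^2.\tag{2.4}$$
Finally, for a random variable $X\ge0$,
$$\sup_{t>0}t^2\,\mathsf P(X>t)\le B\ \Rightarrow\ \mathsf EX\le2\sqrt B\ \text{ and }\ \mathsf E(X1_{[X>\varepsilon]})\le2B/\varepsilon.\tag{2.5}$$

## 3. Fluctuation analysis

We use the two assumptions of [13].

**Assumption 3.1.** There are $z\in Z$ and a measurable selection $i\mapsto\xi_i\in\partial\varphi_i(z)$ such that $\mathsf E\xi_k=0$ and $\sigma^2=\mathsf E\|\xi_k\|^2<+\infty$. We then set
$$Q=\|x_0-z\|^2+\sigma^2\sum_{n\in\mathbb N}\gamma_n^2.\tag{3.1}$$

**Assumption 3.2.** All the sets $\operatorname{dom}\partial f_i$ coincide with $\operatorname{dom}\partial f$, and an increasing function $\psi\colon[0,\infty)\to[0,\infty)$ satisfies $\mathsf E\|{}^0\partial f_k(x)+\nabla g_k(x)\|^2\le\psi(\|x\|)$ on this set. For convenience we take $x_0$ in this set, which contains all the later iterates.

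Under both assumptions, $\mathbf x$ converges almost surely to a $Z$-valued random variable [13, Theorem 3.5(iii)]. We call Problem 1.1 *noisy* if $\mathsf P(x\notin\operatorname{Argmin}\varphi_k)>0$ for every $x\in H$.

Three lemmas are needed. The first is the mean width argument of [8, 14], run along a perturbed orbit.

**Lemma 3.3.** *Let $T_0,\dots,T_{J-1}$ be either the operators $\operatorname{prox}_{\lambda_nh}$, where $h\in\Gamma_0(H)$ and $\lambda_n>0$, or the projectors onto nonempty closed convex sets $C_0\supset\dots\supset C_{J-1}$. Then every $\mathbf y=(y_0,\dots,y_J)$ satisfies*
$$\ell(\mathbf y)\le c\Big(\operatorname{diam}\mathbf y+\sum_{n<J}e_n\Big),\qquad\text{where } e_n=\|y_{n+1}-T_ny_n\|.$$

*Proof.* Given $m\le J$ and $y\in H$, set $u_m=y$ and $u_{n+1}=T_nu_n$. For $n<l$ we have $h(u_l)\le h(u_{n+1})$ in the first case and $u_l\in C_n$ in the second. In both cases (2.3) gives $\|u_{n+1}-u_l\|\le\|u_n-u_l\|$, and therefore
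$$\|u_j-u_l\|\le\|u_m-u_l\|\qquad(m\le j\le l\le J).\tag{3.2}$$
Define $\Phi_m(y)=\int\max_{m\le l\le J}\langle\theta,u_l\rangle\,d\theta$, where $d\theta$ is the uniform probability on the unit sphere. Each $\Phi_m$ is $1$-Lipschitzian because the $T_n$ are nonexpansive, and $\Phi_J=0$.

Suppose that $m<J$ and $r=\|u_{m+1}-u_m\|>0$. By (3.2), $\|u_m-u_l\|\ge r/2$ for $l>m$, and the unit vectors $v_l=(u_m-u_l)/\|u_m-u_l\|$ have nonnegative scalar products with one another. Let $v$ be the point of least norm in their convex hull. Carathéodory's theorem gives $\|v\|^2\ge1/(d+1)$, and $\langle v,v_l\rangle\ge\|v\|^2$ for all $l$.

Put $\eta=1/(2\sqrt{d+1})$. If $\theta$ is within $\eta$ of $v/\|v\|$, then $\langle\theta,v_l\rangle\ge\eta$, so $\langle\theta,u_m\rangle\ge\max_{l>m}\langle\theta,u_l\rangle+\eta r/2$. The measure of this cap is positive and depends only on $d$. Thus
$$\|T_my-y\|\le c\big(\Phi_m(y)-\Phi_{m+1}(T_my)\big),$$
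which also holds when $r=0$. Take $y=y_m$, use $\Phi_{m+1}(T_my_m)\ge\Phi_{m+1}(y_{m+1})-e_m$, and sum. This gives $\ell(\mathbf y)\le c(\Phi_0(y_0)+\sum e_n)$. Finally, the exact orbit of $y_0$ stays within $\sum e_n$ of $\mathbf y$, so $\Phi_0(y_0)\le\operatorname{diam}\mathbf y+\sum e_n$. ∎

Next we follow a random sequence with a proximal orbit, which is corrected only when it strays farther than $\varepsilon$.

**Lemma 3.4.** *Let $h\in\Gamma_0(H)$ and $\lambda_n>0$. Let $\mathbf u=(u_m,u_{m+1},\dots)$ be a finite or infinite adapted sequence in $\operatorname{dom}h$, and let $(s_n)$ be adapted and nonnegative. Suppose that, for every $\mathcal X_n$-measurable $w$ with values in $\operatorname{dom}h$,*
$$\mathsf E_n\|u_{n+1}-w\|^2\le\|u_n-w\|^2+2\lambda_n\big(h(w)-h(u_n)\big)+s_n^2.\tag{3.3}$$
*Given $\varepsilon>0$, set $y_m=u_m$ and*
$$\bar y_n=\operatorname{prox}_{\lambda_nh}y_n,\quad y_{n+1}=\operatorname{proj}_{B(u_{n+1};\varepsilon)}\bar y_n,\quad e_n=\|y_{n+1}-\bar y_n\|,\quad r_n=\|u_n-y_n\|.$$
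*Then:*

(i) $\mathsf E_n(r_{n+1}^2+2\varepsilon e_n+e_n^2)\le r_n^2+s_n^2$.

(ii) $\ell_{2\varepsilon}(\mathbf u)\le c\big(\operatorname{diam}\mathbf u\;1_{[\operatorname{diam}\mathbf u>2\varepsilon]}+\sum e_n\big)$.

(iii) *For every stopping time $\tau$,* $\mathsf E\sum_{n<\tau}e_n\le2\,\mathsf E\sum_{n<\tau}\min\{s_n,s_n^2/\varepsilon\}$.

*Proof.* (i): Add (3.3) with $w=\bar y_n$ to (2.3) with $y=y_n$ and $w=u_n$. The values of $h$ cancel, leaving $\mathsf E_n\|u_{n+1}-\bar y_n\|^2\le r_n^2+s_n^2$. Now apply (2.4).

(ii): We may assume that $\operatorname{diam}\mathbf u>2\varepsilon$. Since $r_n\le\varepsilon$, we then have $\operatorname{diam}\mathbf y\le2\operatorname{diam}\mathbf u$. Apply (2.1), and Lemma 3.3 to the finite sections of $\mathbf y$.

(iii): We claim that
$$\mathsf E_n\Big(\frac{r_{n+1}^2}{2\varepsilon}+e_n\Big)\le\frac{r_n^2}{2\varepsilon}+2\min\{s_n,s_n^2/\varepsilon\}.$$
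On $[s_n\le\varepsilon]$ this follows from (i). On $[s_n>\varepsilon]$, (i) gives $\mathsf E_ne_n\le\sqrt2s_n$, while $r_{n+1}^2/(2\varepsilon)\le s_n/2$. Multiply the claim by $1_{[n<\tau]}$, take expectations, and sum, using $r_m=0$. ∎

Under Assumption 3.1, define $D_i=\varphi_i-\varphi_i(z)-\langle\,\cdot-z,\xi_i\rangle\ge0$ and
$$G_\gamma(w)=\mathsf E\min_{v\in H}\Big(\gamma D_k(v)+\tfrac12\|v-w\|^2\Big).$$
The function $G_\gamma$ is convex, $0\le G_\gamma\le\frac12\|\cdot-z\|^2$, and
$$(\gamma'/\gamma)\,G_\gamma\le G_{\gamma'}\le G_\gamma\qquad(0<\gamma'\le\gamma).\tag{3.4}$$

**Lemma 3.5.** *Suppose that Assumption 3.1 holds.*

(i) *For every $\mathcal X_n$-measurable $w$ with values in $H$,*
$$\mathsf E_n\|x_{n+1}-w\|^2\le\|x_n-w\|^2+18G_{\gamma_n}(w)-\tfrac12G_{\gamma_n}(x_n)+9\sigma^2\gamma_n^2.$$

(ii) $\sum\mathsf EG_{\gamma_n}(x_n)\le18Q$, *and $\mathsf P(\operatorname{diam}\mathbf x>t)\le36Q/t^2$ for all $t>0$.*

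(iii) *If Assumption 3.2 also holds, then $\mathbf x$ satisfies (3.3) with $h=\varphi$, $\lambda_n=\gamma_n$, and $s_n^2=2\gamma_n^2\psi(\|x_n\|)$. Moreover, $\mathsf E_n\|x_{n+1}-x_n\|^2\le s_n^2/2$.*

*Proof.* Fix $x,w\in H$, $i\in K$, and $0<\gamma\le1/(2\beta)$. Let $x^+=\operatorname{prox}_{\gamma f_i}(x-\gamma\nabla g_i(x))$ and $\delta=x^+-x$. For $v\in\operatorname{dom}f_i$, the optimality condition for $x^+$, the descent lemma, and the convexity of $g_i$ give
$$\langle\delta,x^+-v\rangle\le\gamma\big(\varphi_i(v)-\varphi_i(x^+)\big)+\tfrac14\|\delta\|^2.$$
Hence
$$\|x^+-w\|^2-\|x-w\|^2\le2\gamma\big(\varphi_i(v)-\varphi_i(x^+)\big)+2\langle\delta,v-w\rangle-\tfrac12\|\delta\|^2.\tag{3.5}$$

(i): We have $\varphi_i(v)-\varphi_i(x^+)=D_i(v)-D_i(x^+)+\langle\xi_i,(w-x)+(v-w)-\delta\rangle$. By Young's inequality,
$$2\gamma\langle\xi_i,v-w\rangle-2\gamma\langle\xi_i,\delta\rangle+2\langle\delta,v-w\rangle\le9\gamma^2\|\xi_i\|^2+9\|v-w\|^2+\tfrac14\|\delta\|^2.$$
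The right-hand side of (3.5) is therefore at most
$$18\big(\gamma D_i(v)+\tfrac12\|v-w\|^2\big)-\tfrac12\big(\gamma D_i(x^+)+\tfrac12\|x^+-x\|^2\big)+9\gamma^2\|\xi_i\|^2+2\gamma\langle\xi_i,w-x\rangle.$$
Minimize over $v$ and integrate with respect to the law of $k$.

(ii): Take $w=z$ in (i). The nonnegative variables $M_n=\|x_n-z\|^2+9\sigma^2\sum_{l\ge n}\gamma_l^2$ satisfy $\mathsf E_nM_{n+1}\le M_n-\frac12G_{\gamma_n}(x_n)$ and $M_0\le9Q$. Summation gives the first claim, and the maximal inequality for nonnegative supermartingales gives the second.

(iii): This computation is the one made in [13]. Let $x\in\operatorname{dom}\partial f$ and $u={}^0\partial f_i(x)+\nabla g_i(x)$. Since $x=\operatorname{prox}_{\gamma f_i}(x+\gamma\,{}^0\partial f_i(x))$, we have $\|\delta\|\le\gamma\|u\|$. Thus $\varphi_i(x^+)\ge\varphi_i(x)-\gamma\|u\|^2$. Insert this in (3.5) with $v=w\in\operatorname{dom}f$ and integrate. ∎

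To state the first theorem, let $\mathbf S$ be the random walk $S_n=\sum_{l<n}\xi_{k_l}$. For $r>0$, let
$$\mu(r)=\mathsf E\inf\{n: \operatorname{diam}\mathbf S_{[0,n]}\ge r\}$$
be the mean time it needs to reach diameter $r$.

**Theorem 3.6.** *Let $\mathbf x$ be generated by Algorithm 1.2 under Assumptions 3.1 and 3.2.*

(i) *For all $\varepsilon>0$ and $m\in\mathbb N$,*
$$\mathsf EN_\varepsilon(\mathbf x)\le m+c\Big(\frac{\sqrt Q}{\varepsilon}+\frac1{\varepsilon^2}\sum_{n\ge m}\gamma_n^2\,\mathsf E\psi(\|x_n\|)\Big).$$

(ii) *Let $1\le p<2$. If $\sum\gamma_n^p<+\infty$, then $V_p(\mathbf x)<+\infty$ a.s. If $\sum\gamma_n^p=+\infty$ and the problem is noisy, then $V_p(\mathbf x)=+\infty$ a.s.*

(iii) *For the steps (1.3), $\limsup_{\varepsilon\downarrow0}\varepsilon^{1/a}N_\varepsilon(\mathbf x)<+\infty$ a.s. If the problem is noisy, then also $\liminf_{\varepsilon\downarrow0}\varepsilon^{1/a}N_\varepsilon(\mathbf x)>0$ a.s.*

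(iv) *For the steps (1.3), if $f_i=0$ for all $i$ and $\sigma>0$, then*
$$\lim_{\varepsilon\downarrow0}\ \varepsilon^{1/a}N_\varepsilon(\mathbf x)=\gamma_0^{1/a}\int_0^\infty\frac{ds}{\mu(s^a)}\in(0,+\infty)\quad\text{a.s.}$$

*Proof.* By Lemma 3.5(iii), Lemma 3.4 applies to every tail of $\mathbf x$. For $R\in\mathbb N$, set
$$\tau=\inf\{n:\|x_n\|>R\},\qquad\Omega_R=[\tau=+\infty],\qquad B=2\psi(R)+1.$$
Then $s_n^2\le B\gamma_n^2$ for $n<\tau$. By Lemma 3.5(ii), $\mathsf P(\Omega_R)\to1$, so it suffices to prove the almost sure statements on $\Omega_R$.

(i): Apply Lemma 3.4(ii)–(iii) to $\mathbf x_{[m,\infty)}$ with radius $\varepsilon/4$ and without stopping. Since $\mathsf E\operatorname{diam}\mathbf x\le12\sqrt Q$ by (2.5), the claim follows from (2.1) and (2.2).

(ii): Suppose that $\sum\gamma_n^p<+\infty$, which forces $p>1$. The identity $t^p=p(p-1)\int_0^\infty(t-\varepsilon)^+\varepsilon^{p-2}d\varepsilon$ gives
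$$V_p(\mathbf x)\le p(p-1)\int_0^\infty\ell_\varepsilon(\mathbf x)\,\varepsilon^{p-2}d\varepsilon.$$
On the other hand, Lemma 3.4 yields
$$\mathsf E\big(1_{\Omega_R}\ell_{2\varepsilon}(\mathbf x)\big)\le c\Big(R\,1_{[\varepsilon<R]}+B\sum_n\min\{\gamma_n,\gamma_n^2/\varepsilon\}\Big).$$
Since $\int_0^\infty\min\{\gamma,\gamma^2/\varepsilon\}\varepsilon^{p-2}d\varepsilon=\gamma^p/((p-1)(2-p))$, we obtain $\mathsf E(1_{\Omega_R}V_p(\mathbf x))<+\infty$.

Now suppose that the problem is noisy. The quantity $\gamma^{-1}\|x-\operatorname{prox}_{\gamma f_i}(x-\gamma\nabla g_i(x))\|$ is nonincreasing in $\gamma$ [3, Theorem 10.9]. Let $\rho_i(x)$ be its value at $\gamma=1/(2\beta)$. The function $\rho_i$ is continuous and vanishes exactly on $\operatorname{Argmin}\varphi_i$. Hence $x\mapsto\mathsf E\min\{1,\rho_k(x)\}$ is continuous and positive, and it is at least some $2\eta>0$ on $B(0;R)$. The events $A_n=[\rho_{k_n}(x_n)\ge\eta]$ therefore satisfy
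$$\mathsf P(A_n\mid\mathcal X_n)\ge\eta\ \text{ on }[n<\tau],\qquad\|x_{n+1}-x_n\|\ge\eta\gamma_n\ \text{ on }A_n.\tag{3.6}$$
By Lévy's extension of the Borel–Cantelli lemma, a series of uniformly bounded nonnegative adapted terms diverges almost surely where the series of their conditional means does. If $\sum\gamma_n^p=+\infty$, it follows that $V_p(\mathbf x)\ge\eta^p\sum\gamma_n^p1_{A_n}=+\infty$ a.s. on $\Omega_R$.

(iii): For real $L\ge1$, put $\varepsilon_L=\gamma_0L^{-a}$. We first show that, for every integer $M\ge1$,
$$\limsup_{L\to\infty}\frac1LN_{\varepsilon_L}(\mathbf x_{[ML,\infty)})\le\frac{cB}{2a-1}M^{1-2a}\quad\text{a.s. on }\Omega_R.\tag{3.7}$$
Fix $j\in\mathbb N$ and apply Lemma 3.4 to $\mathbf x_{[m,\infty)}$, with $m=M2^j$ and $\varepsilon=\gamma_02^{-aj}/8$. We have
$$\sum_{m\le n<\tau}s_n^2\le\Lambda_j:=\frac{B\gamma_0^2m^{1-2a}}{2a-1}.$$
The variable $U_n=r_{n+1}^2+2\varepsilon e_n$ equals $\chi(\|x_{n+1}-\bar y_n\|)$, where $\chi(t)=t^2$ for $t\le\varepsilon$ and $\chi(t)=2\varepsilon t-\varepsilon^2$ for $t\ge\varepsilon$. The function $\chi$ is $2\varepsilon$-Lipschitzian and $\bar y_n$ is $\mathcal X_n$-measurable. So the conditional variance of $U_n$ is at most $4\varepsilon^2\mathsf E_n\|x_{n+1}-x_n\|^2\le2\varepsilon^2s_n^2$.

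The martingale series $\Xi_j=\sum_{m\le n<\tau}(U_n-\mathsf E_nU_n)$ thus converges, and Chebyshev's inequality gives
$$\mathsf P(\Xi_j>\Lambda_j)\le2\varepsilon^2/\Lambda_j=O(2^{-j}).$$
Summing Lemma 3.4(i) gives $2\varepsilon\sum_{m\le n<\tau}e_n\le\Xi_j+\Lambda_j$. By the Borel–Cantelli lemma, (2.1), and Lemma 3.4(ii), almost surely on $\Omega_R$ and for all large $j$,
$$N_{4\varepsilon}(\mathbf x_{[m,\infty)})\le c\Big(\frac{\operatorname{diam}\mathbf x_{[m,\infty)}}{\varepsilon}+\frac{\Lambda_j}{\varepsilon^2}\Big).$$
The first term in parentheses is $o(2^j)$ because $\mathbf x$ converges and $a\le1$. The second equals $64BM^{1-2a}2^j/(2a-1)$. For $2^j\le L<2^{j+1}$ we have $\varepsilon_L\ge4\varepsilon$ and $ML\ge m$, and (3.7) follows. Together with (2.2), it proves the upper bound.

If the problem is noisy, (3.6) and the strong law for bounded martingale differences give $\liminf_m m^{-1}\sum_{n<m}1_{A_n}\ge\eta$ a.s. on $\Omega_R$. For $m=\lfloor(\eta\gamma_0/\varepsilon)^{1/a}\rfloor$, (3.6) also gives $N_\varepsilon(\mathbf x)\ge\sum_{n<m}1_{A_n}$. This proves the lower bound.

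(iv): Here $\xi_i=\nabla g_i(z)$. For $z'\in Z$, [1, Theorem 18.15] gives
$$\mathsf E\|\nabla g_k(z')-\xi_k\|^2\le2\beta\,\mathsf ED_k(z')=0.$$
Using a countable dense subset of $Z$, we see that almost surely $\nabla g_k=\xi_k$ on all of $Z$.

Fix integers $b,M\ge1$. Let $\mathbf x^j$ and $\mathbf S^j$ be the restrictions of $\mathbf x$ and $\mathbf S$ to $[jb,(j+1)b]$. For $jb\le n<(j+1)b$,
$$\Big\|\frac{x_{n+1}-x_n}{\gamma_{jb}}+\xi_{k_n}\Big\|\le\beta\,d_Z(x_n)+\frac{b\|\xi_{k_n}\|}{n+1},$$
and the right-hand side tends to $0$ almost surely. Hence there are random $\omega_j\ge0$, tending to $0$ almost surely, such that
$$N_{r+\omega_j}(\mathbf S^j)\le N_{r\gamma_{jb}}(\mathbf x^j)\le N_{r-\omega_j}(\mathbf S^j)\qquad(r>\omega_j).\tag{3.8}$$
For fixed $r$, the variables $N_r(\mathbf S^j)$ are i.i.d. Write their mean as $b\nu_b(r)$. The function $\nu_b$ is nonincreasing with values in $[0,1]$.

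Divide $[0,M]$ into equal intervals of length $h$. Let $[s,s+h]$ be one of them, with $s\ge2h$, and consider the indices $j$ such that $sL\le jb<(s+h)L$. Since $\varepsilon_L/\gamma_{jb}=((jb+1)/L)^a$, (3.8) shows that for large $L$ all these indices satisfy
$$N_{(s+2h)^a}(\mathbf S^j)\le N_{\varepsilon_L}(\mathbf x^j)\le N_{(s-h)^a}(\mathbf S^j).$$
By the strong law of large numbers, $L^{-1}$ times the sum of the middle terms has all its cluster values between $h\nu_b((s+2h)^a)$ and $h\nu_b((s-h)^a)$. The indices with $jb<2hL$ contribute at most $2h+o(1)$. Letting $h\to0$ along a sequence, we obtain
$$\frac1L\sum_{jb<ML}N_{\varepsilon_L}(\mathbf x^j)\longrightarrow I_{b,M}:=\int_0^M\nu_b(s^a)\,ds\quad\text{a.s.}$$
By (2.2) and (3.7), almost surely on $\Omega_R$, all cluster values of $L^{-1}N_{\varepsilon_L}(\mathbf x)$ lie in
$$\Big[I_{b,M},\ I_{b,M}+\frac Mb+\frac{cB}{2a-1}M^{1-2a}\Big].$$

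The count $N_r$ is attained by the greedy rule that restarts each time the diameter reaches $r$. Thus $b\mapsto N_r(\mathbf S_{[0,b]})$ is a renewal counting process with mean waiting time $\mu(r)$, and $\nu_b(r)\to1/\mu(r)$ by the elementary renewal theorem. Letting $b\to\infty$ and then $M\to\infty$ gives the formula. The limit is finite by (iii). It is positive because $\mu(r)\le1/\mathsf P(\|\xi_k\|\ge r)<+\infty$ for small $r$. ∎

We now drop Assumption 3.2. The domains of the $f_i$ may then differ, and the iterates no longer follow the proximal orbits of a single function: they follow the functions $G_{\gamma_n}$, which vary with $n$. Whether this variation can be absorbed depends on the steps.

**Theorem 3.7.** *Let $\mathbf x$ be generated by Algorithm 1.2 with the steps (1.3), under Assumption 3.1 alone.*

(i) *If $a<1$, then for every $\varepsilon>0$,*
$$\mathsf EN_\varepsilon(\mathbf x)\le\frac{c}{1-a}\,\frac Q{\varepsilon^2}.$$

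(ii) *If $a=1$, then for every integer $r\ge1$ there is an instance with $H=\mathbb R^2$, $K$ finite, $\sigma=0$, and $Q=1$ such that $\mathsf P(N_1(\mathbf x)\ge r)\ge1/2$.*

*Proof.* (i): Set $I_j=\{n:2^j\le n+1<2^{j+1}\}$, $F_j=2^jG_{2^{-aj}\gamma_0}$, and $\rho=2^{1-a}>1$. By (3.4),
$$\rho F_j\le F_{j+1}\le2F_j,\qquad G_{\gamma_n}\le2^{-j}F_j\le4G_{\gamma_n}\quad(n\in I_j\cup I_{j+1}).\tag{3.9}$$
Choose a deterministic index $n_j\in I_j$ that minimizes $\mathsf EF_j(x_n)$; note that $n_0=0$. Put
$$X_j=x_{n_j},\qquad\mathbf x^j=\mathbf x_{[n_j,n_{j+1}]},\qquad\zeta_j=9\sigma^2\sum_{n_j\le n<n_{j+1}}\gamma_n^2.$$
Then $\sum\zeta_j\le9Q$. Since $I_j$ has $2^j$ elements, (3.9) and Lemma 3.5(ii) give $\sum\mathsf EF_j(X_j)\le72Q$. For $n_j\le n<n_{j+1}$, Lemma 3.5(i) gives
$$\mathsf E_n\|x_{n+1}-w\|^2\le\|x_n-w\|^2+18\cdot2^{-j}F_j(w)+9\sigma^2\gamma_n^2.\tag{3.10}$$
As $n_{j+1}-n_j\le3\cdot2^j$, the last two terms sum to at most $54F_j(w)+\zeta_j$ over this range of $n$.

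*Step 1: motion inside the blocks.* Take $w=X_j$ in (3.10). Adding the error terms still to come to $\|x_n-X_j\|^2$ produces a nonnegative supermartingale on $[n_j,n_{j+1}]$. Hence
$$\mathsf P(\operatorname{diam}\mathbf x^j>t)\le4\big(54\,\mathsf EF_j(X_j)+\zeta_j\big)/t^2.$$
By (3.9) and (3.10), $\mathbf x^j$ satisfies (3.3) with $h=F_j$, $\lambda_n=9\cdot2^{-j}$, and $s_n^2=72G_{\gamma_n}(x_n)+9\sigma^2\gamma_n^2$. Lemma 3.4, Lemma 3.5(ii), and (2.5) now yield
$$\sum_j\mathsf E\ell_{2\varepsilon}(\mathbf x^j)\le cQ/\varepsilon.\tag{3.11}$$

*Step 2: removing the noise between the blocks.* Set $Y_0=X_0$ and
$$\bar Y_j=\operatorname{prox}_{28F_j}Y_j,\qquad Y_{j+1}=\operatorname{proj}_{B(X_{j+1};\varepsilon)}\bar Y_j,\qquad e_j=\|Y_{j+1}-\bar Y_j\|.$$
The point $\bar Y_j$ is $\mathcal X_{n_j}$-measurable, so (3.10) and (2.3) give
$$\mathsf E_{n_j}\|X_{j+1}-\bar Y_j\|^2\le\|X_j-\bar Y_j\|^2+54F_j(\bar Y_j)+\zeta_j\le\|X_j-Y_j\|^2+56F_j(X_j)-2F_j(\bar Y_j)+\zeta_j.$$
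Using (2.4) and summing, we obtain
$$\mathsf E\Sigma\le cQ,\qquad\text{where }\Sigma=\sum_j\big(2\varepsilon e_j+e_j^2+2F_j(\bar Y_j)\big).\tag{3.12}$$

*Step 3: replacing the functions by nested sets.* This step is pathwise, so the construction may look into the future. Fix an outcome with $\Sigma<+\infty$ and a horizon $J$. For $j\le J$, set
$$b_j=\max_{j\le l\le J}\rho^{j-l}F_l(\bar Y_l),\qquad C_j=\{w\in H:F_j(w)\le b_j\}.$$
The set $C_j$ is closed and convex, and it contains $\bar Y_j$. By (3.9), $C_{j+1}\subset C_j$. Summing geometric series gives $\sum b_j\le c\Sigma/(1-a)$. This is the only place where $a<1$ is used.

Define $W_0=\bar Y_0$ and, for $j<J$,
$$\bar W_j=\operatorname{proj}_{C_{j+1}}W_j,\qquad W_{j+1}=\operatorname{proj}_{B(\bar Y_{j+1};\varepsilon)}\bar W_j,\qquad e_j'=\|W_{j+1}-\bar W_j\|.$$
Then $W_j\in C_j$ by convexity, and $t_j=\|\bar Y_j-W_j\|\le\varepsilon$. We use, in turn, (2.4), the inclusion $\bar Y_{j+1}\in C_{j+1}$, (2.3), and (3.9):
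$$\begin{aligned}t_{j+1}^2+2\varepsilon e_j'&\le\|\bar Y_{j+1}-\bar W_j\|^2\le\|\bar Y_{j+1}-W_j\|^2\\&\le\|Y_{j+1}-W_j\|^2+56F_{j+1}(W_j)\le t_j^2+2\varepsilon e_j+e_j^2+112b_j.\end{aligned}$$
Therefore $\varepsilon\sum(e_j+e_j')\le c\Sigma/(1-a)$.

Lemma 3.3 gives $\ell(\mathbf W)\le c(\operatorname{diam}\mathbf W+\sum e_j')$. Since $\|W_j-X_{j+1}\|\le2\varepsilon+e_j$, we also have $\operatorname{diam}\mathbf W\le\operatorname{diam}\mathbf x+4\varepsilon+2\sum e_j$. The sequence
$$\big(X_0,\ W_0+Y_1-\bar Y_0,\ \dots,\ W_J+Y_{J+1}-\bar Y_J\big)$$
is within $2\varepsilon$ of $(X_0,\dots,X_{J+1})$, and its length is at most $\operatorname{diam}\mathbf x+2\varepsilon+\ell(\mathbf W)+2\sum e_j$. Apply (2.1) and let $J\to\infty$. Since $\ell_{4\varepsilon}(\mathbf X)=0$ when $\operatorname{diam}\mathbf x\le4\varepsilon$, we get
$$\ell_{4\varepsilon}(\mathbf X)\le c\Big(\operatorname{diam}\mathbf x\;1_{[\operatorname{diam}\mathbf x>4\varepsilon]}+\frac{\Sigma}{(1-a)\varepsilon}\Big).\tag{3.13}$$

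*Step 4: conclusion.* Every increment of $\mathbf x$ splits into at most one increment of $\mathbf X$ and at most two increments inside blocks. Nonoverlapping increments give nonoverlapping pieces, so
$$\ell_{8\varepsilon}(\mathbf x)\le\ell_{4\varepsilon}(\mathbf X)+\sum_j\ell_{2\varepsilon}(\mathbf x^j).$$
By (3.11)–(3.13), Lemma 3.5(ii), and (2.5), the mean of the right-hand side is at most $cQ/((1-a)\varepsilon)$. The claim follows from (2.1).

(ii): We make the algorithm imitate a product of projections that winds around the origin. Choose an integer $q\ge3$ with $\cos^{qr}(\pi/q)\ge3/4$, and put $m=qr$. Let $v_l=(\cos(l\pi/q),\sin(l\pi/q))$, let $\Pi_l$ be the projector onto $\mathbb Rv_l$, and take $x_0=v_0$. The points $w_l=\Pi_l\cdots\Pi_1x_0=\cos^l(\pi/q)v_l$ satisfy
$$\|w_{(j+1)q}-w_{jq}\|\ge3/2\qquad(0\le j<r).\tag{3.14}$$

Let $M>m$ be an integer and $t_1=1$. For $1\le l\le m$, set
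$$\alpha_l=M^{2(l-m)-1},\qquad t_{l+1}=2^{M/\alpha_l}t_l,\qquad J_l=\{n:t_l\le n+1<t_{l+1}\}.$$
Take $K=\{0,\dots,m\}$, all $g_i=0$, and $f_0=0$. For $i\ge1$, set
$$f_i=\frac{t_i}{2\gamma_0}d^2_{\mathbb Rv_i},\qquad\mathsf P(k=i)=\frac{\alpha_i}{t_i}\le\frac1M,$$
and give the remaining probability to $i=0$. Assumption 3.1 holds with $z=0$ and $\xi_i=0$, so $Q=1$. For $i\ge1$,
$$\operatorname{prox}_{\gamma_nf_i}=\mathrm{Id}-\theta_{i,n}(\mathrm{Id}-\Pi_i),\qquad\text{where }\theta_{i,n}=\frac{t_i}{n+1+t_i}.$$
Set
$$\kappa_{i,l}=\sum_{n\in J_l}\mathsf P(k=i)\,\theta_{i,n}=\sum_{n\in J_l}\frac{\alpha_i}{n+1+t_i}.$$
The sum $\sum_{n\in J_l}1/(n+1)$ lies between $M/(2\alpha_l)$ and $M/\alpha_l$. Hence $\kappa_{l,l}\ge M/4$, and $\kappa_{i,l}\le M\alpha_i/\alpha_l\le1/M$ for $i<l$. For $i>l$ we have $\operatorname{card}J_l\le t_i$, so $\kappa_{i,l}\le\alpha_i\le1/M$.

Let $A_l$ be the product of the linear maps applied during $J_l$, all of which have norm at most $1$. Replacing the factors with $k_n\ne l$ by $\mathrm{Id}$ changes $A_l$ by a matrix whose mean norm is at most $\sum_{1\le i\ne l}\kappa_{i,l}\le m/M$. The remaining product is $\Pi_l+\pi_l(\mathrm{Id}-\Pi_l)$, where
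$$\pi_l=\prod_{n\in J_l}\big(1-\theta_{l,n}1_{[k_n=l]}\big),\qquad\mathsf E\pi_l\le e^{-\kappa_{l,l}}.$$
Consequently,
$$\mathsf E\max_{l\le m}\|x_{t_{l+1}-1}-w_l\|\le\sum_{l=1}^m\mathsf E\|A_l-\Pi_l\|\le m\big(e^{-M/4}+m/M\big).$$
For large $M$, this maximum is at most $1/4$ with probability at least $1/2$. On that event, (3.14) gives $N_1(\mathbf x)\ge r$. ∎

The exponent $2$ in Theorem 3.7(i) cannot be lowered; see Proposition 5.2(iii).

## 4. Application to mixed-loss classification problems

In classification, $N_\varepsilon$ bounds how often a prediction can be overturned during training. We use the model of [13, Section 4].

**Problem 4.1.** Let $K_1$ and $K_2$ be nonempty finite index sets of samples $(u_i,b_i)\in H\times\{-1,1\}$ with $\|u_i\|\le1$, and let $0<\alpha<1$. For $(i,j)\in K_1\times K_2$, set
$$f_{(i,j)}(x)=\alpha\max\{0,1-b_i\langle x,u_i\rangle\},\qquad g_{(i,j)}(x)=(1-\alpha)\ln\big(1+e^{-b_j\langle x,u_j\rangle}\big).$$
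Let $k$ be uniform on $K_1\times K_2$. Minimize $\mathsf E(f_k+g_k)$, whose set $Z$ of minimizers is assumed to be nonempty.

For a test point $u$, let $R_\varepsilon(u)$ count the passages of the score $\langle x_n,u\rangle$ from one of the half-lines $(-\infty,-\varepsilon]$ and $[\varepsilon,+\infty)$ to the other.

**Proposition 4.2.** *Apply Algorithm 1.2 to Problem 4.1 with $\gamma_n=1/(n+1)$. Then, for $0<\varepsilon\le1$,*
$$\mathsf E\sup_{\|u\|\le1}R_\varepsilon(u)\le\mathsf EN_\varepsilon(\mathbf x)\le c\,\frac{1+d_Z(x_0)}{\varepsilon}.$$
*If $u_i$ and $u_j$ are linearly independent for some $(i,j)\in K_1\times K_2$, then $\liminf_{\varepsilon\downarrow0}\varepsilon N_\varepsilon(\mathbf x)>0$ a.s.*

*Proof.* The first inequality follows from the Cauchy–Schwarz inequality. We may take $\beta=1/4$, and all subgradients of $\varphi_{(i,j)}$ have norm at most $1$. By the sum rule, Assumption 3.1 holds at $z=\operatorname{proj}_Zx_0$ with $\sigma\le1$, so $Q\le d_Z^2(x_0)+2$. Assumption 3.2 holds with $\psi=1$. The second inequality is then Theorem 3.6(i) with $m=\lceil1/\varepsilon\rceil$.

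Finally, $\nabla g_{(i,j)}(x)$ is a nonzero multiple of $u_j$, whereas $\partial f_{(i,j)}(x)\subset\mathbb Ru_i$. If these vectors are independent, $\varphi_{(i,j)}$ has no minimizer. The problem is then noisy, and Theorem 3.6(iii) applies. ∎

## 5. Application to convex feasibility problems

We turn to the least squares model of [13, Section 5], without a hard constraint.

**Problem 5.1.** Let $(C_i)_{i\in K}$ be a measurable family of nonempty closed convex subsets of $H$ with $\mathsf Ed^2_{C_k}(0)<+\infty$. Minimize $\frac12\mathsf Ed^2_{C_k}$, which is assumed to have a minimizer $z$.

For products of projections onto finitely many subspaces or polyhedral cones, all positive powers of the step lengths are summable, but this fails for general convex sets [2]. The next result places no condition on the geometry of the sets.

**Proposition 5.2.** *In the setting of Problem 5.1, the following hold.*

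(i) *Suppose that $\mathsf Ed_{C_k}^2(z)>0$, and iterate $x_{n+1}=x_n+\gamma_n(\operatorname{proj}_{C_{k_n}}x_n-x_n)$ with the steps (1.3) and $\gamma_0\le1/2$. Then the strong law of Theorem 3.6(iv) holds with $\xi_i=z-\operatorname{proj}_{C_i}z$. In particular, if $a=1$ and there are two equally likely sets at distance $\Delta$, then*
$$\lim_{\varepsilon\downarrow0}\varepsilon N_\varepsilon(\mathbf x)=\gamma_0\Delta\quad\text{a.s.}$$

(ii) *Suppose that $z\in\bigcap_iC_i$, and iterate $x_{n+1}=\operatorname{proj}_{C_{k_n}}x_n$. Then $\mathsf EN_\varepsilon(\mathbf x)\le c\|x_0-z\|^2/\varepsilon^2$ for all $\varepsilon>0$.*

(iii) *For every $\varepsilon\in(0,1/2)$, there is an instance of (ii) in $\mathbb R^2$ with $\|x_0-z\|=1$ and $N_\varepsilon(\mathbf x)\ge3/(16\varepsilon^2)$ a.s.*

*Proof.* (i): Take $f_i=0$, $g_i=\frac12d_{C_i}^2$, and $\beta=1$. Differentiation under the expectation gives Assumption 3.1 with $\sigma^2=\mathsf Ed^2_{C_k}(z)$. Assumption 3.2 holds with $\psi(t)=2\,\mathsf Ed_{C_k}^2(0)+2t^2$. Hence Theorem 3.6(iv) applies.

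For two equally likely sets, $\xi_1=-\xi_2$ and $\sigma^2=\min\frac12(d_{C_1}^2+d_{C_2}^2)=\Delta^2/4$. So $\mathbf S$ is a simple random walk on a line, with steps of length $\sigma$. By the gambler's ruin formula, its diameter takes a mean time $l$ to grow from $(l-1)\sigma$ to $l\sigma$. Thus $\mu(r)=l(l+1)/2$ for $(l-1)\sigma<r\le l\sigma$, and
$$\int_0^\infty\frac{ds}{\mu(s)}=\sigma\sum_{l\ge1}\frac2{l(l+1)}=2\sigma=\Delta.$$

(ii): Let $f_i$ be the indicator function of $C_i$, and take $g_i=0$ and $\xi_i=0$. The iteration (1.1) then does not depend on the steps, so Theorem 3.7(i) applies with $a=3/4$ and $Q=\|x_0-z\|^2$.

(iii): Take two equally likely lines through $z=0$ that form an acute angle $\vartheta$ with $\sin\vartheta=2\varepsilon$. Let $x_0$ be a unit vector on one of them. Almost surely, the successive nonzero steps have lengths $2\varepsilon\cos^l\vartheta$, $l\in\mathbb N$. Since $\cos^{2l}\vartheta\ge1-4l\varepsilon^2$, these lengths are at least $\varepsilon$ for $0\le l\le3/(16\varepsilon^2)$. ∎

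The constant in (ii) does not depend on the number of sets or on their probabilities. Random sampling is essential: by (3.14), no such bound holds for deterministic orders. Finite dimension is also essential, since alternating projections in a Hilbert space need not converge in norm [10].
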